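# With a free multiplier, sum of squares tests for copositivity are exact in nearly cubic degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parrilo's semidefinite tests for copositivity multiply the quadratic form of a matrix by a power of $x_1+\dots+x_n$ and search for a sum of squares decomposition. For $n\ge6$ some copositive matrices fail all of them. We let the multiplier be an unknown of the semidefinite program, and prove that the resulting test of degree $O(n^3\log^5 n)$ accepts exactly the copositive $n\times n$ matrices. For matrices with $n_+$ positive eigenvalues, degree $O(n(n_++1)^2\log^5 n)$ suffices. These bounds do not depend on the size of the entries and include the boundary of the cone. An example based on Grigoriev's knapsack theorem shows that degree linear in $n$ can be necessary.

## 1 Introduction

A real symmetric matrix $M$ of order $n$ is *copositive* if $f(x)=x^\top Mx$ is nonnegative for all $x\ge0$. Recognizing such matrices is co-NP-complete [15]. Parrilo [17] gave a system of linear matrix inequalities that proves copositivity by writing $(x_1+\dots+x_n)f$ as a sum of monomials times squares. The multipliers $(x_1+\dots+x_n)^d$ give a hierarchy of such sufficient conditions.

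The reach of this hierarchy is now fairly well understood. Degree zero is exact for $n\le4$ [6]. For $n=5$ every copositive matrix is accepted at some degree [18], but no single degree accepts them all [7]. For $n\ge6$ some copositive matrices are never accepted [12]. Baek and Vargas [2] recently proved that degree $\alpha(G)-1$ suffices for the matrix encoding the stability number $\alpha(G)$ of a graph.

Stronger tests result when the multiplier may depend on $M$. Vargas, Vera and Dickinson [19] allow any multiplier with nonnegative coefficients, and use only squares of linear forms. Their test of degree one is exact for $n=5$, and their hierarchy also accepts the Hoffman–Pereira matrices [2]. For an arbitrary copositive matrix, a multiplier that is itself a sum of monomials times squares exists by Artin's solution of Hilbert's 17th problem. The best published bound on its degree that we know is the general one of Lombardi, Perrucci and Roy [13], a tower of five exponentials. A different approach, which uses many identities of low degree, is developed in [1].

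We prove that a multiplier of this last kind always exists in degree $O(n^3\log^5n)$. Parrilo's sufficient condition thus extends to a necessary and sufficient one, which for each given $M$ is a single semidefinite program.

The proof is by duality. If no certificate exists, there is a linear functional that behaves like a distribution on the orthant along which $f<0$. We reweight this functional, in the manner of [3], until it is concentrated enough to contradict copositivity. The difficulty is that the relevant ratios $x_i/x_j$ cannot be bounded in terms of $n$. We deal with it by adapting the maximal volume principle for submatrices [9] to linear functionals.

Section 2 defines the test and its dual. Section 3 proves the concentration result, which does not involve $M$. The degree bound is proved in Section 4. Section 5 contains examples and the lower bound, and Section 6 lists what remains open.

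## 2 Background

Logarithms are natural, and constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

Let $\mathcal T_d$ be the cone of forms of degree $d$ that are sums of expressions $x^\alpha q^2$, with $\alpha\in\mathbb N^n$ and $q$ a form. Equivalently, $g\in\mathcal T_d$ if and only if $g(y_1^2,\dots,y_n^2)$ is a sum of squares [20]. This cone is closed, and its elements with integral one over the standard simplex form a compact base. The *test of degree $d$* asks for a form $p$ with

$$p\in\mathcal T_d\setminus\{0\},\qquad pf\in\mathcal T_{d+2}.\tag{1}$$

After normalizing $p$, this is a semidefinite feasibility problem. Parrilo's tests correspond to $p=(x_1+\dots+x_n)^d$. Feasibility implies copositivity, since $p>0$ on a dense subset of the orthant. It also implies feasibility in all larger degrees.

Monomials can be cancelled: if $g$ is a polynomial and $x_ig\in\mathcal T_{d+1}$, then $g\in\mathcal T_d$. Indeed, each summand $x^\alpha q^2$ of $x_ig$ vanishes on the facet $x_i=0$ of the orthant, so $x_i$ divides $x^\alpha$ or $q$.

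**Lemma 1** *If (1) is infeasible, there is a linear functional $L$ on the homogeneous Laurent polynomials of degree $d+2$ such that:*

- *$L(x^\alpha q^2)>0$ for all $\alpha\in\mathbb Z^n$ and all nonzero homogeneous Laurent polynomials $q$ of the appropriate degree;*
- *$L(pf)<0$ for all $p\in\mathcal T_d\setminus\{0\}$.*

**Proof:** Strictly separate $\mathcal T_{d+2}$ from the compact convex set of products $pf$, with $p$ in the base of $\mathcal T_d$. Adding a small multiple of the integral over the simplex makes the functional positive on $\mathcal T_{d+2}\setminus\{0\}$.

Let $\mathcal K_j=(x_1\cdots x_n)^{-j}\mathcal T_{d+2+jn}$, and suppose that $L$ is defined on the span of $\mathcal K_j$ and positive on $\mathcal K_j\setminus\{0\}$. By cancellation, $\ker L$ misses the compact base of $\mathcal K_{j+1}$. Hence some functional vanishes on $\ker L$ and is positive on that base, and a positive multiple of it extends $L$. Induction on $j$ finishes the proof. $\square$

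Fix a lattice $\mathcal L\subseteq\mathbb Z^n$, and let $\mathcal A$ be the algebra of real Laurent polynomials with exponents in $\mathcal L$. A *term* is a positive multiple of a monomial of $\mathcal A$. Let $\mathcal P$ be the cone of sums of products $gq^2$, with $g$ a term and $q\in\mathcal A$. It is closed under multiplication. We write $g\preceq h$ if $h-g\in\mathcal P$.

A *state* is a linear functional $E$ on $\mathcal A$ that is nonnegative on $\mathcal P$ and has $E[1]=1$. If $w\in\mathcal P$ and $E[w]>0$, the *reweighting* $g\mapsto E[wg]/E[w]$ is again a state. We use four standard facts.

- **(S1)** $E[gh]^2\le E[g^2]E[h^2]$ for $g,h\in\mathcal A$.
- **(S2)** For terms $g,h$ we have $E[g]E[1/g]\ge1$, and $j\mapsto\log E[hg^j]$ is convex on $\mathbb Z$.
- **(S3)** Let $m$ be a power of two. If terms $g_i$ satisfy $E[g_i^m]\le1$, then $E\le1$ on every product of at most $m$ of them, repetitions allowed.
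- **(S4)** If $Y$ is a term and $\phi$ is a univariate Laurent polynomial nonnegative on $(0,\infty)$, then $\phi(Y)\in\mathcal P$.

The first two are Cauchy–Schwarz inequalities, and the third follows by iterating (S1). The last holds because a polynomial nonnegative on the half-line equals $\sigma_0(Y)+Y\sigma_1(Y)$ with $\sigma_0,\sigma_1$ sums of squares.

Copositivity will enter only through the next lemma. Its proof is the rounding argument of Nemirovski, Roos and Terlaky [16].

**Lemma 2** *Let $M$ be copositive of order $n\ge2$. If $\Xi$ is positive semidefinite and all its entries are within $\delta_0=1/(100\log n)$ of $1$, then $\langle M,\Xi\rangle\ge0$.*

**Proof:** The entries of $a=\Xi e_1/\sqrt{\Xi_{11}}$ are at least $1-2\delta_0\ge1/2$. The matrix $\Xi-aa^\top$ is positive semidefinite, with diagonal at most $5\delta_0$. Write it as $VV^\top$ with $V^\top MV$ diagonal. For every sign vector $\sigma$, the vector $h=V\sigma$ satisfies
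$$\langle M,\Xi\rangle=f(a)+f(h)=\tfrac12\big(f(a+h)+f(a-h)\big).$$
For uniformly random $\sigma$, Hoeffding's inequality bounds the probability that $\|h\|_\infty>1/2$ by $2ne^{-1/(40\delta_0)}<1$. So $a\pm h\ge0$ for some $\sigma$. $\square$

## 3 Concentration of states

In this section the variables are $z_1,\dots,z_n$, and $\mathcal L$ consists of the integer vectors with even coordinate sum. A *root* is a nonzero vector $\pm e_a\pm e_b$, where $a=b$ is allowed. There are $2n^2$ roots.

The next result says that terms with root exponents and bounded moments can all be concentrated by a reweighting of nearly linear degree.

**Proposition 1** *For every $c\ge1$ there are $C,n_0$ with the following property. Let $n\ge n_0$, and let $m\ge Cn\log^5n$ be a power of two. Let $\mathcal R$ be a set of roots, and for $r\in\mathcal R$ let $Z_r$ be a term with exponent $r$. Suppose that a state $E$ satisfies $E[Z_r^m]\le1$ for all $r\in\mathcal R$. Then there exist*

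- *$w\in\mathcal P$ with $E[w]>0$, which is a polynomial of degree at most $m/2$ in the $Z_r$,*
- *a point $z^*\in(0,\infty)^n$, and*
- *positive multiples $\xi_1,\dots,\xi_n$ of Laurent monomials, with degrees all of the same parity,*

*such that the reweighting $E'$ of $E$ by $w$ satisfies:*

*(a) $|E'[\xi^\gamma]-1|\le1/(c\log n)$ for all $\gamma\in\mathcal L$ with $\|\gamma\|_1\le8$;*

*(b) $Z_r(z^*)\le n^6$ for all $r\in\mathcal R$;*

*(c) $E'\big[(Z_r-Z_r(z^*)\xi^r)^2\big]\le n^{-c}$ for all $r\in\mathcal R$.*

We need two lemmas. Let $\mathcal B$ be a linearly independent set of roots, with span $V$. For $\gamma\in V$ write $\gamma=\sum_{r\in\mathcal B}\hat\gamma_r r$. Regard $\pm e_a\pm e_b\in\mathcal B$ as an edge or loop $ab$ of a multigraph on $\{1,\dots,n\}$. By independence, each component $U$ is a tree (possibly a single vertex) or has exactly one cycle. The edges of a tree component span a hyperplane $\sum_{a\in U}\sigma_a\gamma_a=0$ of $\mathbb R^U$, with $\sigma_a=\pm1$. The edges of a unicyclic component span $\mathbb R^U$.

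The first lemma applies the familiar dyadic factorization of partial sums (see, for instance, [8]).

**Lemma 3** *There is a positive definite matrix $\Gamma$ indexed by $\mathcal B$, with diagonal entries $O(\log n)$, such that for all $\gamma\in V$,*
$$\hat\gamma^\top\Gamma^{-1}\hat\gamma\le O(\log n)\sum_U\|\gamma_U\|_1^2,\qquad\|\hat\gamma\|_\infty\le2\max_U\|\gamma_U\|_1 .$$
*Moreover, $\hat\gamma$ is integral if $\gamma\in V\cap2\mathbb Z^n$.*

**Proof:** It suffices to treat one component. Change signs of coordinates so that the edges of a spanning tree have the form $\pm(e_a-e_b)$. The remaining edge $r_0$, if there is one, has coordinate sum $\pm2$, so $\hat\gamma_{r_0}=\pm\frac12\sum_a\gamma_a$. Let $\gamma'=\gamma-\hat\gamma_{r_0}r_0$, or $\gamma'=\gamma$ if there is no such edge. Then $\|\gamma'\|_1\le2\|\gamma\|_1$.

Root the tree. For a tree edge $r$, the number $\pm\hat\gamma_r$ is the sum of $\gamma'$ over the vertices below $r$. This proves the second inequality and the integrality.

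In depth-first order, the vertices below $r$ form an interval, which is a disjoint union of $O(\log n)$ dyadic intervals. Let the vector $b$ list $\hat\gamma_{r_0}$ and the sums of $\gamma'$ over all dyadic intervals. Then $\|b\|_2^2\le O(\log n)\|\gamma\|_1^2$. Also $\hat\gamma=Ab$ for a fixed $\{0,\pm1\}$ matrix $A$ with $O(\log n)$ nonzero entries per row. Take $\Gamma=AA^\top+\mathrm{Id}$, and note that $\|A^\top\Gamma^{-1}A\|\le1$. $\square$

The second lemma provides polynomial substitutes for the complex powers $Y^s$.

**Lemma 4** *Let $n\ge5$, $R_0\ge1$ and $R_0\log n\le\Theta\le n$. There are an integer $D=O(\Theta)$ and a polynomial $T(s,Y)$ of degree at most $D/2$ in $Y$, whose coefficients are entire in $s$ and real for real $s$, with the following property. Put*
$$\Delta(Y)=\frac{1+e^{-D/10}(Y^D+Y^{-D})}{20n}.$$
*Then for all $Y>0$,*
$$|Y^{-s}T(s,Y)|^2\le1+\Delta(Y)\quad\text{if }|\operatorname{Re}s|\le R_0/2,$$
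$$|T(i\theta,Y)|^2\ge1-\Delta(Y)\quad\text{if }\theta\in[-\Theta,\Theta].$$

**Proof:** Let $Q=20\Theta$ and $k=\lceil\log n\rceil+2\le3\log n$. Set
$$\chi(s)=\exp\big(-(s/Q)^{4k}\big),\qquad T(s,Y)=\chi(s)\sum_{l=0}^N\binom sl(Y-1)^l ,$$
with $N$ chosen below. Let $s$ lie in the strip $|\operatorname{Re}s|\le R_0/2$.

If $|s|\le Q/2$, then $|\chi(s)|^2$ is within $1/(200n)$ of $1$. If $|s|\ge Q/2$, the angle between $s$ and the imaginary axis is at most $\pi/(40\log n)$, so $|\chi(s)|\le\exp(-\frac12|s/Q|^{4k})$. Since $2^{4k-2}\ge Q$, we obtain throughout the strip
$$|\chi(s)|^2\le1+\frac1{200n},\qquad|\chi(s)|e^{|s|}\le2e^{2Q}.$$
Cauchy's estimate for $Y^s$ on $|Y-1|=1/2$ gives $|\binom sl|\le2^le^{|s|}$.

For $4/5\le Y\le5/4$ it follows that
$$|Y^{-s}T(s,Y)-\chi(s)|\le2e^{2Q+R_0}2^{-N}.$$
This is at most $1/(200n)$ for a suitable $N=O(\Theta)$, and both inequalities follow for these $Y$.

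Otherwise $v=\max(Y,1/Y)\ge5/4$, and $|T(s,Y)|\le4e^{2Q}(2v)^N$. Hence, for a suitable $D=O(\Theta)$ with $D\ge2N$,
$$20n\max\big(1,|Y^{-s}T(s,Y)|^2\big)\le v^{D/2}\le e^{-D/10}v^D .$$
Both inequalities follow again. $\square$

**Proof of Proposition 1:** Put
$$\varepsilon=n^{-4c-20},\qquad R=2\lceil A_1c\log^2n\rceil,\qquad\Theta=A_2R\log n,$$
where $A_1,A_2\ge48$ are absolute constants specified below. For large $n$, Lemma 4 applies with $R_0=48R$. It gives $T$, $\Delta$ and $D=O_c(\log^3n)$.

*Step 1: reweighting by a term.* Let $b_l=\varepsilon e^{(l-1)/10}$, and let $H=O_c(\log n)$ be the least index with $b_H\ge2$. Call a pair $(h,\omega)$ *admissible* if $h\in\{0,\dots,H\}^{\mathcal R}$ has linearly independent support, and $\omega\in\mathbb N^{\mathcal R}$ has $\|\omega\|_1\le m/2$. Choose an admissible pair that maximizes the value of $E$ at
$$w_1=\prod_{r\in\mathcal R}\Big[(Z_r/2)^{\omega_r}\prod_{l=1}^{h_r}(Z_r/b_l)^D\Big].$$
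The maximum is at least $1$. If $nHD\le m/2$, then by (S3) it is at most $2^{-\|\omega\|_1}\varepsilon^{-nHD}$. Thus $\|\omega\|_1\le nHD\log_2(1/\varepsilon)=O_c(n\log^5n)$. We may therefore choose $C$ so that
$$\|\omega\|_1+nHD+5nD\le m/2.\tag{2}$$

Let $E_1$ be the reweighting of $E$ by $w_1$. Let $\mathcal B$ be the support of $h$, let $V$ be its span, and put $Y_r=Z_r/b_{h_r}$ for $r\in\mathcal B$.

Let $W$ be a product of $\ell\le4n$ of the $Z_r$, repetitions allowed, whose exponents span a space of dimension $\kappa$ modulo $V$. We claim that
$$E_1[WY^{D\beta}]\le2^\ell\varepsilon^\kappa e^{D\|\beta\|_1/10}\qquad\text{for all }\beta\in\{0,\pm1\}^{\mathcal B}.\tag{3}$$
To see this, modify $(h,\omega)$ as follows.

- For $\kappa$ factors of $W$ whose exponents are independent modulo $V$, raise $h_r$ from $0$ to $1$.
- For each other factor of $W$, add $D$ to $\omega_r$.
- For $r\in\mathcal B$, add $\beta_r$ to $h_r$, except that if $h_r=H$ and $\beta_r=1$, add $D$ to $\omega_r$ instead.

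The new pair is admissible by (2). Maximality gives
$$E_1[W^DY^{D\beta}]\le(2^\ell\varepsilon^\kappa)^De^{D\|\beta\|_1/10}.$$
Interpolating by (S2) between this inequality and its special case $W=1$ proves (3).

*Step 2: reweighting by a square.* Take $\Gamma$ from Lemma 3. Let $\varphi$ be the centered Gaussian density on $\mathbb R^{\mathcal B}$ with covariance $R^2\Gamma$. The variances are $O(R^2\log n)$, so we can fix $A_2$ such that the cube $\|\theta\|_\infty\le\Theta$ has probability at least $3/4$. For $y\in\mathbb R^{\mathcal B}$ define
$$q_y=(2\pi)^{-|\mathcal B|/2}\int\sqrt{\varphi(\theta)}\;e^{-i\theta\cdot y}\prod_{r\in\mathcal B}T(i\theta_r,Y_r)\,d\theta .$$
This is a real polynomial of degree at most $D/2$ in each $Y_r$. (If $\mathcal B$ is empty, the integrals are over a point and $q_y=1$.)

Let $\mathcal X_y$ be the set of positive points $z^*$ with $Y_r(z^*)=e^{y_r}$ for all $r\in\mathcal B$. It is nonempty because $\mathcal B$ is independent. For $\gamma\in V$, the expression $(z/z^*)^\gamma$ is the same for all $z^*\in\mathcal X_y$, and equals $Y^{\hat\gamma}e^{-\hat\gamma\cdot y}$.

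Suppose that $\gamma\in V\cap2\mathbb Z^n$ and $\|\hat\gamma\|_\infty\le48R$. In the definition of $q_y$, shift the contour from $\theta$ to $\theta+i\hat\gamma/2$. This is allowed because the integrand is entire and has Gaussian decay in the strip. Plancherel's theorem then gives
$$\int q_y^2\,(z/z^*)^\gamma\,dy=\exp\Big(\frac{\hat\gamma^\top\Gamma^{-1}\hat\gamma}{8R^2}\Big)\int\varphi(\theta)\prod_{r\in\mathcal B}g_r\,d\theta,\tag{4}$$
where $g_r=Y_r^{\hat\gamma_r}\,|T(i\theta_r-\hat\gamma_r/2,Y_r)|^2$. The identity holds for all positive values of the $Y_r$, and hence coefficientwise as an identity of Laurent polynomials.

Write $\Delta_r=\Delta(Y_r)$. By Lemma 4 and (S4), $0\preceq g_r\preceq1+\Delta_r$, so $\prod g_r\preceq\prod(1+\Delta_r)$. Expanding the last product and using (3), we get
$$E_1\Big[W\prod(1+\Delta_r)\Big]\le2^\ell\varepsilon^\kappa\Big(1+\frac3{20n}\Big)^n\le\frac65\,2^\ell\varepsilon^\kappa .\tag{5}$$
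If $\gamma=0$ and $\|\theta\|_\infty\le\Theta$, we also have $1-g_r\preceq\Delta_r$. For any ordering of $\mathcal B$,
$$1-\prod g_r=\sum_r(1-g_r)\prod_{r'<r}g_{r'}\preceq\sum_r\Delta_r\prod_{r'<r}(1+\Delta_{r'})=\prod(1+\Delta_r)-1 .$$
So $E_1[\prod g_r]\ge4/5$ for these $\theta$, and (4) gives $\int E_1[q_y^2]\,dy\ge3/5$.

Now draw $y$ at random with density proportional to $E_1[q_y^2]$, and let $E^y$ be the reweighting of $E_1$ by $q_y^2$. By (4) and (5),
$$\text{the mean of }E^y\big[W(z/z^*)^\gamma\big]\text{ is at most }2^{\ell+1}\varepsilon^\kappa\exp\Big(\frac{\hat\gamma^\top\Gamma^{-1}\hat\gamma}{8R^2}\Big).\tag{6}$$

*Step 3: the monomials $\xi_a$ and an auxiliary graph.* In each tree component $U$ fix a vertex $a_U$, and normalize the signs by $\sigma_{a_U}=1$. Let $o=e_{a_0}$ for some vertex $a_0$ of a unicyclic component, or $o=0$ if there is no such component. Define
$$\pi_a=\begin{cases}e_a-\sigma_a(e_{a_U}-o)&\text{if $a$ lies in a tree component }U,\\ e_a&\text{otherwise.}\end{cases}$$
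These vectors lie in $V$, satisfy $\|\pi_a\|_1\le3$, and have coordinate sums of equal parity. Also $\sum_a\gamma_a\pi_a=\gamma$ for $\gamma\in V$. Put $\xi_a=(z/z^*)^{\pi_a}$, which does not depend on the choice of $z^*\in\mathcal X_y$. Then
$$Z_r=Z_r(z^*)\,\xi^r\qquad\text{for }r\in\mathcal R\cap V.\tag{7}$$

To control the other roots we use the standard doubled graph of a system of inequalities $\pm\zeta_a\pm\zeta_b\le\text{const}$ (see [14]). Its nodes are the classes modulo $V$ of the vectors $\pm e_a$. These are the classes $\pm[e_{a_U}]$, together with $0$ if there is a unicyclic component. The $[e_{a_U}]$ form a basis of $\mathbb R^n/V$. For each $r\in\mathcal R\setminus V$ and each way of writing $r=\rho-\rho'$ with $\rho,\rho'\in\{\pm e_1,\dots,\pm e_n\}$, draw an arc from $[\rho']$ to $[\rho]$ with label $r$. There are at most $4n^2$ arcs, and no loops.

Consider a simple directed cycle with labels $r_1,\dots,r_j$, so that $2\le j\le2n$. The sum of the labels is a sum, over the visited nodes, of differences of two signed unit vectors belonging to that node. It therefore lies in $V$. Its $\ell_1$ norm is at most $2j$ in total and at most $4$ on each component.

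Modulo $V$, the labels span a space whose dimension is that of the affine hull of the $j$ nodes. If this hull contains $0$, its dimension is at least $(j-1)/2$. If it does not, the nodes are linearly independent and the dimension is $j-1$. In both cases it is at least $j/4$.

*Step 4: the choice of $y$.* We apply (6) and Lemma 3 in four ways. In each case the exponent lies in $V\cap2\mathbb Z^n$, and its coordinates in the basis $\mathcal B$ are at most $48R$ in absolute value.

| For each | $W$ | Exponent | Random variable | Bound on mean |
|---|---|---|---|---|
| $\gamma$ as in (a) | $1$ | $R\sum\gamma_a\pi_a$ | $E^y[\xi^{R\gamma}]$ | $n^{O(1)}$ |
| $r\in\mathcal R\cap V$ | $Z_r^2$ | $-2r$ | $Z_r(z^*)^2$ | $O(1)$ |
| $r\in\mathcal R\setminus V$ | $Z_r^2$ | $0$ | $E^y[Z_r^2]$ | $8\varepsilon$ |
| simple cycle of length $j$ | $\prod Z_{r_i}^2$ | $-2\sum r_i$ | $\prod Z_{r_i}(z^*)^2$ | $O(1)^j\varepsilon^{j/4}$ |

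The implied constants do not depend on $R$ or $c$. For large $n$, the first three rows contain at most $n^9$ nonnegative random variables, and there are at most $(4n^2)^j$ cycles of length $j$.

By Markov's inequality, there is a $y$ for which no variable exceeds its bound by more than a factor $n^{10}$ in the first three rows, or $n^{3j}$ in the last. Fix this $y$ and put $w=w_1q_y^2$, so that $E'=E^y$. By (2), $w$ has degree at most $m/2$ in the $Z_r$.

The first row and (S2) give $E'[\xi^\gamma]\le n^{O(1)/R}$. This is at most $1+1/(c\log n)$ once $A_1$ is large enough. Since $E'[\xi^\gamma]\ge1/E'[\xi^{-\gamma}]$, part (a) follows.

*Step 5: the choice of $z^*$.* Let $\varepsilon'=n^2\varepsilon^{1/8}$. Fix $z^\circ\in\mathcal X_y$, and give each arc with label $r$ the length $\log(\varepsilon'/Z_r(z^\circ))$. By the last row of the table, no cycle has negative length. So there is a potential $\psi$ on the nodes whose increase along each arc is at most the length of that arc.

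An arc from $[\rho']$ to $[\rho]$ comes with an arc of the same length from $[-\rho]$ to $[-\rho']$. Hence $(\psi(v)-\psi(-v))/2$ is also such a potential. Being odd, it extends to a linear functional on $\mathbb R^n/V$, represented by some $\zeta\in V^\perp$.

Put $z_a^*=z_a^\circ e^{\zeta_a}$. Then $z^*\in\mathcal X_y$, and $Z_r(z^*)\le\varepsilon'$ for all $r\in\mathcal R\setminus V$. Together with the second row of the table, this proves (b). For $r\in V$, part (c) follows from (7). For $r\notin V$, the third row and (a) bound the left side of (c) by $16n^{10}\varepsilon+4\varepsilon'^2\le n^{-c}$. $\square$

## 4 Main Results

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $M$ be a real symmetric matrix of order $n\ge2$ with $n_+$ positive eigenvalues, and let*
$$d\ge C\,n\,(n_++1)^2\log^5n$$
*be an integer. Then $M$ is copositive if and only if the test (1) of degree $d$ is feasible.*

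**Proof:** Let $M$ be copositive. It suffices to find a certificate of some degree not exceeding the bound. If $M$ is positive semidefinite, $p=1$ works, so assume that it is not. Then $\bar k:=n_++1\le\operatorname{rank}M$.

We may also assume that $n$ exceeds any given absolute constant. Smaller matrices can be bordered with zeros. In the resulting certificate, replace the new variables by positive multiples of $x_1$, chosen so that $p$ stays nonzero.

Let $m\ge4n$ be a power of two, to be fixed in Step 3 with $m=O(n\log^5n)$. Suppose that (1) is infeasible in degree $d_0=m\bar k(\bar k+1)-2$, and take $L$ from Lemma 1. We will find $p\in\mathcal T_{d_0}$ with $L(pf)>0$.

*Step 1: minors of maximal volume.* For index sets with $|I|=|J|$ put
$$\mu_{I,J}=|\det M_{IJ}|\prod_{i\in I}x_i\prod_{j\in J}x_j .$$
Choose pairs $(I_k,J_k)$ of size $k$, for $0\le k\le\bar k$, so as to maximize $L(\Omega)$, where
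$$\Omega=\prod_{k=0}^{\bar k}\mu_k^m,\qquad\mu_k=\mu_{I_k,J_k},\qquad\mu_0=1.$$
The monomial $\Omega$ has degree $d_0+2$. The maximum is positive because $\bar k\le\operatorname{rank}M$, so all the chosen minors are nonzero.

The formula $E_0[g]=L(\Omega g)/L(\Omega)$ defines a state on the homogeneous Laurent polynomials of degree zero. Call $\mu_{I,J}/\mu_k$, with $|I|=|J|=k\le\bar k$, a *basic ratio*. For every basic ratio $g$, the product $\Omega g^m$ is a polynomial, and $E_0[g^m]\le1$ by maximality.

The empty matrix counts as positive definite, while $M$ has no positive definite principal submatrix of order $\bar k$. We can therefore fix $k<\bar k$ such that $M_{I_kI_k}$ is positive definite and $M_{I_{k+1}I_{k+1}}$ is not. Write $I,J$ for $I_k,J_k$, and $I^+,J^+$ for $I_{k+1},J_{k+1}$. Put
$$t=\mu_{k+1}/\mu_k,\qquad z=x/\sqrt t .$$
Since $t$ has degree two, this substitution turns $E_0$ into a state $E$ on the algebra of Section 3.

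*Step 2: a decomposition with bounded coefficients.* Define
$$G=M_{IJ}^{-1},\qquad B=M_{\bullet J}G,\qquad B'=GM_{II},\qquad S=M-BM_{I\bullet},$$
where $\bullet$ stands for all indices. Thus $S$ is the Schur complement of $M_{IJ}$, bordered with zeros. Define $G^+$ and $B^+$ in the same way from $I^+,J^+$. Finally, put
$$Q=S+B(S_{\bullet I})^\top,\qquad F=B'B^\top,\qquad K=B'G^\top .$$
When $k=0$, this means $Q=S=M$, and $G,B,B',F,K$ are empty.

Transposing $M_{\bullet I}=BM_{II}+S_{\bullet I}$ and substituting it in $M=BM_{I\bullet}+S$ gives $M=BM_{II}B^\top+Q$. In particular $Q$ is symmetric. Completing the square, we obtain for all vectors $a$ and $u$
$$a^\top Ma=a^\top Qa+2u^\top Fa-u^\top Ku+h^\top M_{II}h,\qquad h=B^\top a-G^\top u.\tag{8}$$

Let $M(z)=\operatorname{diag}(z)M\operatorname{diag}(z)$, and let $G(z),B(z),\dots$ be the matrices formed in the same way from $M(z)$. Each entry is the original entry times a monomial. In position $(a,b)$, that monomial is

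- $z_az_b$ for $S$ and $Q$,
- $z_a/z_b$ for $B$ and $B^+$,
- $z_b/z_a$ for $B'$ and $F$,
- $1/(z_az_b)$ for $G$, $G^+$ and $K$.

Let $g$ be a real multiple of a Laurent monomial of degree zero in $x$, and let $|g|$ be obtained by taking the absolute value of its coefficient. For a power of two $\tau\le m$, call $g$ *$\tau$-tame* if $\Omega g^{m/\tau}$ is a polynomial and
$$E_0\big[(|g|/n^\tau)^{m/\tau}\big]\le1 .$$
By (S2), $\tau$-tame implies $2\tau$-tame. By (S1), a product of two $\tau$-tame elements is $2\tau$-tame. For $\tau\ge2$, so is a sum of at most $n+1$ $\tau$-tame multiples of the same monomial.

*We claim that there is an absolute constant $\tau$ such that all entries of the nine matrices just listed are $\tau$-tame.*

By Cramer's rule and the determinantal formula for Schur complements, the nonzero entries of $B(z)$, $B'(z)$, $B^+(z)$, $S(z)$ and $G^+(z)$ are basic ratios up to sign. For example,
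$$|S_{ab}|\frac{x_ax_b}t=\frac{\mu_{I\cup a,\,J\cup b}}{\mu_{k+1}},\qquad|G^+_{ji}|\frac t{x_ix_j}=\frac{\mu_{I^+\setminus i,\,J^+\setminus j}}{\mu_k}.$$
If $k\ge1$, put $t^-=\mu_k/\mu_{k-1}$. Each entry of $G(z)$ is then $\pm t/t^-$ times a basic ratio. The matrices $Q,F,K$ are built from these by sums and products. So the claim follows once we show that $t/t^-$ is $4$-tame.

Let $S^-$ be the Schur complement formed from $I_{k-1},J_{k-1}$. Since $M-S^-$ has rank $k-1$, the matrix $G^+S^-_{I^+J^+}$ has the eigenvalue $1$. A matrix of order at most $n$ with this eigenvalue has a cycle of some length $\ell\le n$ along which the product of the entries is at least $n^{-\ell}$ in absolute value. Otherwise, splitting walks into simple cycles and a path would show that its powers tend to zero.

Each entry of this matrix is a sum of at most $n$ products. Hence there are $i_s\in I^+$ and $j_s\in J^+$, with $j_{\ell+1}=j_1$, such that
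$$\lambda:=\prod_{s=1}^\ell|G^+_{j_si_s}|\,|S^-_{i_sj_{s+1}}|\ge n^{-2\ell}.$$
The $2\ell$ terms $|G^+_{j_si_s}|\,t/(x_{j_s}x_{i_s})$ and $|S^-_{i_sj_{s+1}}|\,x_{i_s}x_{j_{s+1}}/t^-$ are basic ratios, and their product is $\lambda(t/t^-)^\ell$. By (S3),
$$E_0\big[(t/(n^2t^-))^N\big]\le1\qquad\text{for }N=\ell\lfloor m/(2\ell)\rfloor\ge m/4 .$$
By (S2) the same holds for $N=m/4$. Also $\Omega(\mu_{k+1}\mu_{k-1}/\mu_k^2)^{m/4}$ is a polynomial. This proves the claim.

*Step 3: concentration.* As monomials in $z$, the nonconstant entries of the nine matrices have roots as exponents. For each root $r$ that occurs, take an entry $g$ with that exponent and largest absolute coefficient, and put $Z_r=|g|/n^\tau$.

Let $c\ge600$ be an absolute constant, fixed at the end of Step 5. Let $m$ be the least power of two with $m\ge4n$ for which Proposition 1 applies with this $c$ and with $m/\tau$ in place of $m$. Then $m=O(n\log^5n)$. We obtain $w$, $E'$, $z^*$ and $\xi$. Put
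$$\delta=1/(c\log n),\qquad\Lambda=n^{\tau+7}.$$

A subscript $*$ denotes evaluation at $z^*$. By (b), the nine matrices have operator norm at most $\Lambda$ at $z^*$. (Their constant entries are bounded by $n^\tau$, by tameness.) By (c), each of their entries $g$ satisfies
$$E'\big[(g(z)-g(z^*\xi))^2\big]\le n^{2\tau-c},\tag{9}$$
where $z^*\xi$ is the coordinatewise product.

*Step 4: a negative eigenvalue.* The matrix $M_*$ is copositive and not positive semidefinite. Let $-\nu<0$ be its least eigenvalue. We claim that
$$\nu\ge1/(8\Lambda^2).\tag{10}$$
By the choice of $k$, there is a unit vector $a$ supported on $I^+$ with $a^\top M_*a\le0$. Let $b=G^+_*a$, regarded as a vector supported on $J^+$. Then $M_*b=B^+_*a$, and this vector agrees with $a$ on $I^+$. Hence
$$a^\top M_*b=1,\qquad\|b\|\le\Lambda,\qquad b^\top M_*b\le\Lambda^2.$$
The Cauchy–Schwarz inequality for $M_*+\nu\,\mathrm{Id}$ gives $(1+\nu a^\top b)^2\le\nu(1+\nu)\Lambda^2$. If (10) failed, the left side would be at least $49/64$ and the right side at most $9/64$.

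*Step 5: positivity.* For a vector $u$ indexed by $J$, with entries in $\mathcal A$, put
$$\Phi(z,u)=\mathbf 1^\top Q(z)\mathbf 1+2u^\top F(z)\mathbf 1-u^\top K(z)u .$$
Apply (8) to $M(z)$ with $a=\mathbf 1$. Since $M_{II}$ is positive definite, we get
$$\Phi(z,u)\preceq z^\top Mz.\tag{11}$$

We now choose $u$. Write $P=(M_*)_{II}$ and $\eta=\Lambda^{-5}$, and define
$$v=(\mathrm{Id}+\eta P)^{-1}B_*^\top\xi,\qquad h=B_*^\top\xi-v=\eta Pv,$$
$$\tilde u=(M_*)_{JI}\,v,\qquad u_j=\xi_j\tilde u_j\quad(j\in J).$$
As linear functions of $\xi$, both $v$ and $h$ have norm at most $\Lambda$. Moreover $\tilde u=(B_*)_{J\bullet}h/\eta+(S_*)_{JI}v$. So each $u_j$ is a quadratic form in $\xi$ with coefficients bounded by $n^{O(1)}$. Expanding $\Phi$, and using (S1), (9) and (a), we get
$$\big|E'[\Phi(z,u)]-E'[\Phi(z^*\xi,u)]\big|\le n^{O(1)-c/2},\tag{12}$$
where the constant $O(1)$ does not depend on $c$.

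Since $G_*^\top\tilde u=v$, identity (8) for $M_*$ gives
$$\Psi:=\Phi(z^*\xi,u)=\xi^\top M_*\xi-h^\top Ph=\xi^\top Q_*\xi+v^\top Pv+\frac2\eta h^\top h .$$
We show that $E'[\Psi]\ge\Lambda^{-3}$. Let $\rho=E'[h^\top h]^{1/2}$, and note that $E'[\xi^\top\xi]\le2n$.

If $\rho\ge\delta$, then $E'[\Psi]\ge-2n\Lambda+2\delta^2\Lambda^5\ge1$ for large $n$.

Suppose that $\rho<\delta$. Extend $h$ by zeros outside $I$. Since $(B_*)_{I\bullet}=\mathrm{Id}$, we have $B_*^\top(\xi-h)=v$. Therefore
$$\Psi=(\xi-h)^\top M_*(\xi-h)+2h^\top Q_*\xi-h^\top Q_*h+\frac2\eta h^\top h .$$
Squares of linear forms in $\xi$ lie in $\mathcal P$, so the matrix $\Xi=E'[(\xi-h)(\xi-h)^\top]$ is positive semidefinite. By (a) and Cauchy–Schwarz, its entries are within $5\delta$ of $1$.

Let $e$ be a unit eigenvector of $M_*$ for $-\nu$. As $6\delta\le1/(100\log n)$, Lemma 2 applies to $\Xi+\delta ee^\top$. It yields $\langle M_*,\Xi\rangle\ge\delta\nu$. With (10), we obtain for large $n$
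$$E'[\Psi]\ge\delta\nu-2\Lambda\sqrt{2n}\,\rho+\frac{\rho^2}\eta\ge\frac\delta{8\Lambda^2}-2n\Lambda^2\eta\ge\Lambda^{-3}.$$

Fix $c$ so that the right side of (12) is less than $\Lambda^{-3}$. This is possible because $\tau$ does not depend on $c$. Then (11) gives $E'[z^\top Mz]>0$.

*Step 6: the multiplier.* Put $p=\Omega\,w(x/\sqrt t)/t$, which is homogeneous of degree $d_0$. The expressions $\Omega$, $\Omega/t^m$ and $\Omega Z_r^{m/\tau}$ are polynomials in $x$. Since $w$ has degree at most $m/(2\tau)$ in the $Z_r$, every exponent of $p$ is a convex combination of their exponents. Thus $p$ is a polynomial. As $w\in\mathcal P$, cancellation of monomials shows that $p\in\mathcal T_{d_0}$. Finally,
$$L(pf)=L(\Omega)\,E[w]\,E'[z^\top Mz]>0,$$
which contradicts Lemma 1. $\square$

Using $n_+\le n$ and substituting $x_i=y_i^2$, we obtain a statement about the quartic form considered in [17].

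**Corollary 1** *For every copositive matrix $M$ of order $n\ge2$ there is a nonzero sum of squares $q$ of degree $O(n^3\log^5n)$ such that $q(y)\sum_{i,j}M_{ij}y_i^2y_j^2$ is a sum of squares.*

## 5 Examples

The multiplier in Theorem 1 cannot be taken to be a power of $x_1+\dots+x_n$. Border the $5\times5$ Horn matrix with a zero row and column. The result fails every test with multiplier $(x_1+\dots+x_6)^d$ [12]. It passes (1) with $p=x_1+\dots+x_5$, by the identity in [17].

Even with a free multiplier, the degree must grow with $n$. We deduce this from a theorem of Grigoriev [10] (see also [11]). Lower bounds for multipliers on the hypercube, based on the same example, are due to Blekherman, Gouveia and Pfeiffer [4].

Grigoriev's theorem provides, for odd $r$, a linear functional $\tilde E$ on the polynomials of degree at most $r-1$ in $s_1,\dots,s_r$. It satisfies $\tilde E[1]=1$. Within this degree, it is nonnegative on squares and vanishes on multiples of $s_i^2-s_i$ and of $\sum_i s_i-r/2$.

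**Theorem 2** *Let $r\ge5$ be odd and $n=2r+1$. There is a strictly copositive matrix of order $n$ for which (1) is infeasible in every degree $d\le(n-11)/4$.*

**Proof:** In the variables $x_0,x_1,\dots,x_r,x_1',\dots,x_r'$, let
$$f=\Big(\sum_{i=1}^r(x_i-x_i')\Big)^2-\frac{x_0^2}2+\lambda\sum_{i=1}^r\Big(x_ix_i'+(x_i+x_i'-x_0)^2\Big),$$
and let $M$ be its matrix. At a nonzero point of the orthant where the last sum vanishes, we have $x_0>0$ and $x_i-x_i'=\pm x_0$. As $r$ is odd, $f\ge x_0^2/2$ there. By compactness of the simplex, $M$ is strictly copositive for large $\lambda$.

Suppose that $p\in\mathcal T_d$ and $pf\in\mathcal T_{d+2}$, with $d+2\le(r-1)/2$. Put $x(s)=(1,s,\mathbf 1-s)$ and let $a\ge0$. Modulo $s_i^2-s_i$, both $s_i$ and $1-s_i$ equal their own squares. Hence $\tilde E$ is nonnegative on $(pf)(x(s)+a)$, on $p(x(s)+a)$, and on the products of the latter with $s_i$ and $1-s_i$.

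Modulo the relations annihilated by $\tilde E$,
$$f(x(s)+a)=-\tfrac12+2a^\top Mx(s)+a^\top Ma .$$
For small $a$, this is $-\frac14$ minus a nonnegative combination of $1$, the $s_i$ and the $1-s_i$. Therefore
$$0\le\tilde E[(pf)(x(s)+a)]\le-\tfrac14\tilde E[p(x(s)+a)]\le0 .$$
The polynomial $a\mapsto\tilde E[p(x(s)+a)]$ thus vanishes on an open set, and so identically. Its homogeneous part of degree $d$ is $p(a)$, so $p=0$. $\square$

## 6 Conclusions

With the multiplier treated as an unknown, a sum of squares test of degree $O(n^3\log^5n)$ characterizes copositivity. The corresponding semidefinite program has size $2^{O(n\log n)}$, so the result concerns the degree of certificates and is not a faster algorithm. Unlike Parrilo's tests, condition (1) is bilinear when $M$ is also a variable. Some loss of this kind is unavoidable, because the copositive cone is not a spectrahedral shadow for $n\ge5$ [5].

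The optimal degree lies between $\Omega(n)$ and $O(n^3\log^5n)$, and we do not determine it. In our proof, a factor $n^2$ comes from using minors of all orders, although only three consecutive orders matter in the end.

The proof does not give a formula for the multiplier, nor does it produce one with nonnegative coefficients. It therefore does not decide whether a comparable bound holds for the more restrictive hierarchy of [19].
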